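# An Exact Acyclicity Notion for the Restricted Chase over Horn-SHIQ Ontologies, and Its Limits in Horn-SRIQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query answering by materialisation requires the chase to terminate. We study the parallel, Datalog-first restricted chase, with equality handled by merging nodes. For this chase, Carral, Feier and Hitzler gave sufficient conditions RCAₙ for termination on all ABoxes. We introduce a decidable condition, *timeline acyclicity*. For Horn-SRIQ TBoxes it guarantees termination and is strictly more general than the union of all RCAₙ. For Horn-SHIQ TBoxes it is also necessary, so termination is decidable for this logic. No decidable condition can be exact for all of Horn-SRIQ: with a single role chain axiom, termination becomes Π⁰₂-complete.

## 1 Introduction

Conjunctive queries (CQs) over a Horn Description Logic ontology can be evaluated directly on the result of the chase, provided that the chase stops. *Acyclicity notions* are conditions on the TBox which ensure that it stops for every ABox. Carral, Feier and Hitzler [2] defined such notions, RCAₙ, for Horn-SRIQ. Their restricted chase works in rounds: it exhausts the Datalog and equality rules, and then applies all unsatisfied existential rules at once. Throughout this paper, *the chase* means this procedure.

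Our main contribution is *timeline acyclicity* (TA), a notion that takes into account the round in which each fact is derived. We prove the following.

1. The chase of a Horn-SHIQ TBox terminates **if and only if** the TBox is TA, and this is decidable (Theorems 1 and 2).
2. For Horn-SRIQ TBoxes, TA is decidable and implies termination. It strictly contains the union of all RCAₙ (Theorem 3).
3. Termination for Horn-SRIQ is Π⁰₂-complete, even without number restrictions and with only one role chain axiom (Theorem 4). Hence the converse implication cannot be added to item 2, whichever decidable notion is used.

Earlier acyclicity notions include MFA [5], its restricted variant RMFA [1], its variant with equality EMFA [4], and the hierarchy of [10]. These are sufficient conditions only. On Horn-SHIQ, TA subsumes every condition that is sound for our chase. Decision procedures for restricted chase termination are known for single-head linear rules, including breadth-first sequences [12], for single-head guarded rules [8], and for multi-head linear rules [6]. None of them covers equality or transitivity. Moreover, the last two ask whether all orders of rule application terminate, which is a stronger requirement than ours (Example 1).

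Our results concern the round-based order only. We prove that TA is decidable but give no complexity bound, whereas the RCAₙ check is in ExpTime [2].

Section 2 contains preliminaries, Section 3 analyses the chase, and Section 4 recalls RCAₙ. Section 5 introduces TA and proves items 1 and 2. Section 6 proves item 3, and Section 7 concludes.

## 2 Preliminaries

**Description Logics.** As in [2], a TBox is a finite set of axioms of the forms

A₁ ⊓ … ⊓ Aₙ ⊑ B,  A ⊑ ∀R.B,  A ⊑ ≤1 R.B,  A ⊑ ∃R.B,  S ⊑ R,  S⁻ ⊑ R,  S∘V ⊑ R,

read as rules in the usual way. An ABox is a finite set of facts A(a) and R(a,b). Every node satisfies ⊤, the name ⊥ is an ordinary concept name, and there is no unique name assumption. We write A ⊑ ∀S⁻.B for the two axioms S⁻ ⊑ S̄ and A ⊑ ∀S̄.B.

A *role* is a role name or its inverse, and r⁻(y,x) is identified with r(x,y). For a nonempty word w of roles, w ⇒ r means that the role inclusions derive r(x,y) from a w-labelled walk from x to y. A role is *simple* if no word of length at least two implies it. A *simple fact* is a role fact with a simple role.

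We use two consequences of the standard restrictions on Horn-SRIQ [9]. Roles in at-most axioms are simple, and each language {w : w ⇒ r} is regular, with a computable automaton. A Horn-SRIQ TBox is Horn-SHIQ if all of its chain axioms have the form R∘R ⊑ R.

**Definition 1.** A TBox is *splittable* if the roles in its at-most axioms are simple and the following holds. Whenever sw ⇒ r for a role s and a nonempty word w, some role r′ satisfies w ⇒ r′ and sr′ ⇒ r.

Horn-SHIQ TBoxes are splittable. Indeed, there sw ⇒ r yields a transitive role r′ ⇒ r that is implied by every letter of sw.

**Decidable reasoning.** We use the fact that consistency and CQ entailment are decidable for ALCHIQ knowledge bases, whose ABoxes may contain negated concept assertions and inequalities [7].

## 3 The Chase Algorithm

The chase of a TBox 𝒯 and an ABox first closes the ABox under the Datalog and equality rules. In each later round, it simultaneously creates a fresh witness for every unsatisfied instance of an existential axiom, and closes again. The chase of 𝒯 *terminates* if, for every ABox, some round has no unsatisfied instance.

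An equality rule merges two nodes. Skolem terms serve only as names, so replacing s by t affects the arguments of facts and does not identify f(s) with f(t). This is the standard treatment, made explicit in [4], and it is how we read the term replacements in [2].

For the rest of this section, and in Sections 5.1–5.4, fix a splittable TBox 𝒯.

### 3.1 Local rules

A *label* is a concept name or an expression ∃r.B over the signature of 𝒯. A *structure* is a set of role facts and label facts. The *type* of a node is its set of labels. Deleting all labels ∃r.B from a structure G gives G°, and G is *plain* if G = G°. We say that G *maps into* G′ if there is a homomorphism from G to G′.

The *local rules* are the rules for the conjunction and at-most axioms, together with

- s(x,y) → r(x,y), if s ⇒ r;
- r(x,y) ∧ B(y) → (∃r.B)(x);
- s(x,y) ∧ (∃r′.B)(y) → (∃r.B)(x), if sr′ ⇒ r;
- (∃R⁻.A)(x) → B(x), if A ⊑ ∀R.B is in 𝒯.

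Let cl(G) be the closure of G under these rules. It does not depend on the order of rule application. It is also unchanged if we first add facts, or merge nodes, in ways that hold in cl(G).

For an axiom α = A ⊑ ∃R.B, the *trigger* (x,α) is *active* if x has the label A but not the label ∃R.B. The operation fire adds R(x,y) and B(y), with y fresh, for every active trigger. The *run* of an ABox 𝒜 is the sequence

F₀ = cl(𝒜),  Fₜ₊₁ = cl(fire(Fₜ)) = cl(fire(Fₜ)°).

The run is *infinite* if every Fₜ has an active trigger. We use the same name for a node and for its images in later rounds, and write M for the direct limit of the run. Let G⁺ be the closure of G under all role inclusions, chains included.

A *model* is a possibly infinite structure that is closed under the local rules, has no active trigger, and has a witnessing r-neighbour in B for every label ∃r.B. Entailment will always refer to these models. If labels are viewed as concept names, they are the models of an ALCHIQ TBox, so entailment is decidable.

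**Lemma 1.**

(a) Apart from its labels ∃r.B, the structure Fₜ⁺ is the result of round t of the chase. A node carries ∃r.B exactly when it has an r-neighbour in B in Fₜ⁺.

(b) M⁺ is a model with the same labels and simple facts as M. Every homomorphism from 𝒜 to a model extends to M.

(c) A homomorphism from an ABox 𝒜′ to Fₜ⁺ extends to one from round j of the run of 𝒜′ to Fₜ₊ⱼ⁺.

*Proof.* Suppose that a walk labelled w ⇒ r leads from x to a node in B. By splittability and induction on |w|, the local rules derive (∃r.B)(x). Conversely, the local rules are sound. So the labels are as claimed, and the axioms A ⊑ ∀R.B hold in Fₜ⁺. The at-most axioms hold there too, because chains produce no simple facts. This gives (a) and the first claim of (b).

The other claims follow by induction on rounds. A homomorphism into a closed structure extends to the closure. A fresh node can be sent to a witness in the model for (b), and to a witness in the next round for (c). ∎

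### 3.2 Forests and branches

Each Fₜ is a forest. Its *roots* are the images of the individuals, and there may be arbitrary facts among them. All other role facts connect a parent and a child, and we call such a pair an *edge*.

Every rule application preserves this shape. A merge centred at y identifies two children of y, or a child of y with the parent of y, or a child of the root y with a root, or two roots. The merged node inherits the children of both. Depths never increase, so M is a forest too.

For β = A ⊑ ≤1 R.B, a pair (p,x) is *β-rigid* if A(p), R(p,x) and B(x) hold. We then call x the *β-neighbour* of p, and it is unique in a closed structure. A pair is *rigid* if it is β-rigid for some β. An edge that is not rigid is *free*. The *profile* of a pair consists of its two types and its simple facts.

An edge can cease to be an edge, or two edges can become the same edge, only through a merge centred at the parent. This requires rigidity. So every free edge descends from a unique created edge, which has been a free edge ever since its creation.

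A *branch* is a finite tree-shaped structure whose root has exactly one child. The branch of an edge (p,x) consists of the labels of p and all facts about x and its descendants. We use the following terms.

- A branch is *free* if its top edge is free.
- It is *active* if one of its non-root nodes has an active trigger. On branches, fire acts only at non-root nodes.
- A branch H ⊆ G *hangs from* p in G if its root is p and its other nodes occur in no further facts of G.
- A type τ *entails* H if H maps into every model at every node whose type contains τ.

Let H[τ] be the closure of H° after the labels in τ have been added to its root. Merges may give this root further children. The *branches of H[τ]* are the branches of the edges leaving its root.

**Lemma 2.** Suppose that H° hangs from p in G and that p has type τ in cl(G). Then the root of H[τ] has type τ, and every free branch of H[τ] hangs from p in cl(G).

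*Proof.* Add τ to p and apply the rules inside H°, obtaining H[τ]. The type of p cannot exceed τ. Fix a free branch H′ of H[τ]. Close the structure that remains when the non-root nodes of H′ are left out. The type of p is still τ. The union of the two parts is closed: a rule instance that needs both parts would be a merge centred at p using the top edge of H′, and that edge is free. ∎

In particular, such a branch satisfies H′[τ] = H′. To see this, apply the lemma to H[τ]° with τ added at its root.

**Lemma 3.** Suppose that an edge created by A ⊑ ∃R.B is still an edge (p,x) at some stage of a run, possibly in the middle of a closure. Let p′ and x′ be nodes of a model such that type(p) ⊆ type(p′), R(p′,x′) and B(x′). Then the branch of (p,x) maps into the model with p ↦ p′ and x ↦ x′. In particular, type(p) entails this branch.

*Proof.* We use induction on single rule applications, for all edges simultaneously. The claim is clear at creation. Types only grow, so before each later step there is a homomorphism f of the required kind.

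If the step fires a trigger inside the branch, extend f by a witness. If it applies a local rule whose premises all lie in the branch, then f respects the new fact or merge. If it merges x with a sibling x₂, choose a witness at p′ for the axiom that created (p,x₂), and map the branch of x₂ by the induction hypothesis. The at-most axiom forces this witness to be x′, so the two maps combine. Any other step that leaves (p,x) an edge changes its branch only by enlarging type(p). ∎

## 4 Restricted Chase Acyclicity

We recall the definition from [2]. Each axiom α = A ⊑ ∃R.B has a Skolem function f_α. Put I(s) = ∅ for a constant s, and

I(f_α(s)) = I(s) ∪ {A(s), R(s,f_α(s)), B(f_α(s))}.

The term f_α(s) is *restricted* if closing I(s) under the Datalog and equality rules gives s an R-successor in B.

Let 𝒱 be the least set that contains all facts over a constant ⋆ and is closed under three operations:

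- applying the Datalog rules;
- applying a Skolemised existential axiom, unless the new term is restricted;
- copying facts with the argument s′ replaced by s, whenever an at-most axiom would equate s and s′ and the term s is no deeper than s′.

The TBox is RCAₙ if no term of 𝒱 contains n+1 nested occurrences of one function symbol. In that case 𝒱 is finite. The termination theorem of [2] states that the chase of an RCAₙ TBox terminates.

This test does not record when a fact becomes available.

**Example 1.** Consider the TBox

A ⊑ ∃S.B,  B ⊑ ∀S⁻.E,  E ⊑ ∃R.A,  A ⊑ ∃V.A,  V⁻ ⊑ V,  V ⊑ R.

A created node can receive E only in a round after it has received A. By then it has a V-neighbour in A. So the third axiom never fires at a created node. Nodes created by the fourth axiom fire only the first, and nodes created by the first fire nothing. Hence the chase terminates.

Now let f and g be the Skolem functions of the third and first axioms. No term fⁱ(⋆) or g(fⁱ(⋆)) is restricted, and all of them occur in 𝒱. So the TBox is not RCAₙ for any n. Firing the third axiom before the fourth at each new R-successor also gives an infinite fair Datalog-first sequence. Thus no criterion that guarantees termination for all such sequences accepts this TBox.

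## 5 Timeline Acyclicity

We identify three causes of non-termination: infinite rigid paths, branches that reproduce themselves, and bounded branches that circulate through merges. We then show that there are no others.

### 5.1 Rigid paths

For a type τ, define the ABox 𝒜_τ as follows. It contains A(a) for each concept name A ∈ τ. For each ∃r.B ∈ τ, it contains r(a,b_{r,B}) and B(b_{r,B}).

Let 𝒰_τ be the model M⁺ of its run. Call τ *stable* if a has type exactly τ in 𝒰_τ. Let 𝒦_τ consist of the nodes of 𝒰_τ that are reachable from the roots through rigid pairs, together with their labels and simple facts.

**Lemma 4.** Stability of τ and finiteness of 𝒦_τ are decidable. If 𝒦_τ is finite, it is computable.

*Proof.* Every node of 𝒦_τ is named by an individual and a sequence of at-most axioms. By Lemma 1(b), entailment decides whether a name denotes a node, whether two names denote the same node, and which labels and simple facts hold. It therefore suffices to bound |𝒦_τ| computably when it is finite.

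The nodes of 𝒦_τ are reached from the roots along rigid edges, and each node has at most one β-neighbour for each β. So it suffices to bound their depth.

Let (y,z) and (y′,z′) be edges of M with the same profile, and let w be a child of z such that (z,w) is β-rigid. By Lemma 3, z′ has a β-neighbour w′ such that the profile of (z′,w′) contains that of (z,w). We have w′ ≠ y′, since otherwise y would be a second β-neighbour of z. So w′ is a child of z′. By symmetry, the two profiles are equal.

It follows that a downward rigid path which repeats a profile can be continued forever. If 𝒦_τ is finite, its depth is thus at most the number of profiles. ∎

If some 𝒦_τ is infinite, then the run of 𝒜_τ is infinite. The remaining definitions and Lemmas 5–11 assume that **all 𝒦_τ are finite**.

Let D be the largest size of a 𝒦_τ. Compute c ≥ 1 such that every 𝒦_τ maps into round c of the run of 𝒜_τ, fixing the individuals. Lemma 1(c) gives the following property of every run.

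> (†) If p has type τ in Fₜ, then 𝒦_τ maps into Fₜ₊c with a ↦ p. If R(p,x) and B(x) hold in Fₜ, we may also require b_{R,B} ↦ x.

Call a node *settled* in round t if, from that round on, the roots and the facts among them do not change, and the path from a root to the node remains a path with unchanged profiles.

**Lemma 5.**

(a) Suppose that p has the same type τ in Fₜ and in Fₜ₊c. Then τ is stable, and every downward path of rigid edges from p in Fₜ₊c has fewer than D edges.

(b) If p is settled in round t, then every child of p in Fₜ is settled in round t+c.

*Proof.* (a) Stability follows from (†). Lemma 3 maps the path into 𝒰_τ with p ↦ a, and its image lies in 𝒦_τ. Then (†) maps it back into Fₜ₊c. The composition fixes p, so it fixes the whole path by uniqueness of β-neighbours. Thus the path maps injectively into 𝒦_τ.

(b) Let τ be the type of p, and let (p,x) be an edge created by A ⊑ ∃R.B. Let π be the profile of (a,b_{R,B}) in 𝒰_τ. By (†), the profile of (p,x) contains π in round t+c. By Lemma 3, it is contained in π for as long as (p,x) is an edge.

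If x has merged with a root or with the parent of p by round t+c, it is settled. Otherwise the edge has profile π. A later merge of x with a root or with the parent of p would use only facts already present in the closed structure Fₜ₊c. So no such merge occurs, and x is settled. ∎

By (a), only finitely many nodes of M are reachable from any given node along rigid edges.

### 5.2 Timelines and walks

By Lemma 2, the development of a free branch depends only on the successive types of its root.

**Definition 2.** A *timeline* u = (α; τ₀,τ₁,…) consists of an axiom α = A ⊑ ∃R.B and types τ₀ ⊆ τ₁ ⊆ … with A ∈ τ₀. Put G₀ = {R(p,x), B(x)}, with root p. Let Hⱼ be the branch of Gⱼ[τⱼ] that contains x, and let Gⱼ₊₁ = fire(Hⱼ).

The timeline is *valid up to j* if the following hold for all i ≤ j:

- Hᵢ is free and its root has type τᵢ;
- if i ≥ c and τᵢ₋c = τᵢ, then τᵢ is stable.

It is *valid* if it is valid up to every j. It is *busy* if it is valid and infinitely many Hⱼ are active.

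By induction on j, the type τⱼ entails Hⱼ. Also, in a valid prefix, if Hⱼ is inactive and τⱼ₊₁ = τⱼ, then Hⱼ₊₁ = Hⱼ.

Consider an edge of a run that is created by α at a node p and first appears in round b. Its timeline consists of α and the types of p in rounds b, b+1, …. We call the edge busy if its timeline is busy.

**Lemma 6.** This edge is free in round b+j if and only if its timeline is valid up to j. In that case its branch is Hⱼ.

*Proof.* Use induction on j. If Hⱼ is free, Lemma 2 identifies it with the actual branch and gives the type of its root. If Hⱼ is not free, then the actual pair is rigid too, because Hⱼ maps into the round. The stability requirement is Lemma 5(a). ∎

**Definition 3.** Let u and v = (α′; σ₀,σ₁,…) be valid timelines, let Hⱼ be the branches of u, and let d ≥ 1. Write u →_d v if there is a non-root node y of H_{d−1} such that

- the trigger (y,α′) is active in H_{d−1}, and
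- for every i ≥ 0, the node y is a non-root node of H_{d+i} and has type σᵢ.

Write u → v if u →_d v for some d.

**Definition 4.** A *configuration* in a model 𝒩 is a pair (H,p), where H is a plain branch, taken up to isomorphism, and p is a node of 𝒩. Let τ be the type of p, and let H′ be any branch of H[τ]. There are two kinds of moves.

- *Firing.* If H′ is free, active and entailed by τ, move to (fire(H′)°, p).
- *Shift.* Suppose that the top edge of H′ is β-rigid with child x, and that p has a β-neighbour q in 𝒩. If H″ is the branch of an edge leaving x, move to (H″°, q).

A sequence of moves is a *configuration walk*. It is *cyclic* if it is nonempty and returns to its initial configuration. It is an *n-walk* if all its configurations have branches with at most n nodes.

A shift strictly decreases the number of nodes of the branch. So an infinite configuration walk contains infinitely many firings.

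**Definition 5.** A splittable TBox is *timeline acyclic* (TA) if

- **(A1)** every 𝒦_τ is finite;
- **(A2)** the relation → has no cycle;
- **(A3)** no model has a cyclic configuration walk.

### 5.3 Termination

We first show that these conditions are necessary.

**Lemma 7.** The chase of 𝒯 does not terminate in any of the following cases:

(a) some model has an infinite configuration walk that visits finitely many nodes;

(b) some timeline is busy;

(c) the relation → has a cycle.

*Proof.* (a) Start the walk just after a firing, at (H,p). Then H maps into the model 𝒩 at p. Take the visited nodes, together with one witness for each of their labels ∃r.B. Form an ABox from the plain facts of 𝒩 on these nodes, and hang a fresh copy of H from p. Its run maps into 𝒩, fixing the chosen nodes. So in every round, each visited node has exactly its type in 𝒩.

We follow the walk in this run. The invariant is that the current branch hangs from the current node in a plain structure whose closure is the current round.

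To carry out a shift, add the type of the node, close the branch, merge the child x of H′ with the β-neighbour, and delete the labels ∃r.B. This does not change the closure. At a firing, Lemma 2 shows that H′ hangs from the current node in the current round. That round therefore has an active trigger, and the invariant holds for the next round. Hence the run is infinite.

(b) The final type τ of a busy timeline is stable. For all large j, the branch Hⱼ is active and (Gⱼ°,a) moves to (Gⱼ₊₁°,a) in 𝒰_τ. Apply (a).

(c) If u →_d v, then the branch of u at step d−1 is active. By Lemma 2, the branch of v at step i hangs from y in the branch of u at step d+i. So if the former is active, the latter is too. Going round the cycle repeatedly shows that its timelines are busy. ∎

The main step towards sufficiency is to bound the delay with which facts reach a node.

**Lemma 8.** If (A2) holds, then every run has only finitely many distinct timelines.

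*Proof.* Let g(k) ≤ k be the maximum depth of a node in round k, taken over all ABoxes.

*Claim: c·g(k) ≤ k for arbitrarily large k.*

Suppose otherwise. For every large k, take a run with a node z of depth greater than k/c in F_k. Tracing creators backwards gives a sequence of at most k+1 nodes from an individual to z. Each is created at the previous one, in strictly increasing rounds.

Let k′ = k − ⌊k/(2c)⌋, and let y be the last member of the sequence created by round k′. In F_k, the distance from y to z is at most k/(2c). So y has depth greater than k/(2c) in every round between k′ and k. In each of these rounds, the path from a root to y consists of members of the sequence.

Let λ be the number of labels. Each member changes its type at most λ times. For large k, some interval [θ−c,θ] ⊆ [k′,k] therefore contains at most κ = 3c²λ such changes.

Cut the path to y in F_θ into blocks of D edges. By Lemma 5(a), all but κ complete blocks contain a free edge. Hence the path has free edges e₀,…,e_ℓ, listed downwards, with ℓ ≥ εk for a constant ε > 0.

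Let uᵢ be the timeline of eᵢ and let bᵢ be its creation round. By Lemma 6, the edge eᵢ₊₁ was created inside the branch of eᵢ and has stayed there. Thus b₀ < … < b_ℓ ≤ θ. Consider the ℓ triples

(uᵢ, bᵢ₊₁ − bᵢ, uᵢ₊₁),  0 ≤ i < ℓ,

and let μ_k be their empirical probability distribution. We use the standard averaging construction of an invariant measure.

The set X of all timelines is compact and metrisable in the product topology. It is countable, since timelines are eventually constant. The middle component has mean at most 1/ε under μ_k, so the measures μ_k on X × ℕ × X are tight. By Prokhorov's theorem, a subsequence converges weakly to a probability measure μ. The first and third marginals of μ_k differ by at most 2/ℓ in total variation. Hence those of μ are equal.

Let Zⱼ be the set of triples (u,d,v), with d ≥ 1, in which u and v are valid up to j and the requirements of Definition 3 hold as far as step j of u. The set Zⱼ is closed, because it constrains only finite prefixes. For each triple there are finitely many candidates for the node y. So the intersection of all Zⱼ is exactly {(u,d,v) : u →_d v}.

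Since θ − bᵢ₊₁ ≥ ℓ − i − 1, all but at most j of our triples lie in Zⱼ. Thus μ(Zⱼ) = 1 for every j. It follows that μ defines a flow of total mass one on the countable graph (X,→), with equal inflow and outflow at every vertex.

Choose an arc u → v of positive mass. Let Y be the set of vertices reachable from v along arcs of positive mass. No flow leaves Y. As the total mass is finite, no flow enters Y either. Hence u ∈ Y, and → has a cycle. This contradiction proves the claim.

Now fix a run. Choose k such that c·g(k) ≤ k and the roots are settled in round k. We show by induction on i that all nodes of F_{ik} are settled in round (i+1)k.

The case i = 0 holds by the choice of k. For the step, regard F_{ik}° as an ABox. This shows that each node of F_{(i+1)k} is within distance g(k) of the image of F_{ik}, which is settled by that round. Applying Lemma 5(b) g(k) times settles all these nodes by round (i+2)k.

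Every node thus has its final type at most 2k rounds after it appears. So all timelines of the run are constant from index 2k on. ∎

**Lemma 9.** Consider an infinite run with the following properties.

(i) Whenever a non-busy edge is free in some round, its branch H is such that fire(H) has at most n nodes.

(ii) M has no infinite sequence of busy edges, each below the previous one.

Then M⁺ has a cyclic n-walk.

*Proof.* If there is no busy edge, let S be the set of nodes of M reachable from the roots along rigid edges. In this case, call the whole structure the *region*. Otherwise choose a busy edge (p,x) with no busy edge below it. Let S be the set of nodes reachable from x along rigid edges, and let the region be the branch of (p,x). In both cases S is finite and the region fires triggers in infinitely many rounds.

Choose t₀ such that S, and p in the second case, are present with all their final facts and identifications. No trigger at a node of S is active from round t₀ on.

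Every rigid neighbour of a node of S in M is in S or is p. So, from round t₀ on, every edge leading from S to a child outside S is free. Such an edge is not busy, by the choice of S. The region therefore consists of S, possibly p, and branches hanging from S that satisfy the bound in (i).

After the triggers of a round t ≥ t₀ have been fired, we compute the closure in the following order. Replace a branch H hanging from q ∈ S by H[type(q)], and leave its free branches in place. For each β-rigid branch, merge its top child with the β-neighbour of q. Continue with the subbranches moved in this way, unless they have moved to p. These steps are shifts, so the process stops.

At the end the region is closed. It is the region of round t+1, using Lemma 2 for (p,x) in the second case. Inactive branches are unchanged by this process.

Consequently, an active branch hanging from S in round t+1 arises from an active one in round t by a firing followed by shifts within S. Lemma 3 supplies the entailment required for the firing. We obtain arbitrarily long n-walks within the finite set S, and one of them repeats a configuration. ∎

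**Theorem 1.** The chase of a splittable TBox terminates if and only if the TBox is TA.

*Proof.* Necessity of (A1) was noted after Lemma 4. Necessity of (A2) and (A3) follows from Lemma 7.

Conversely, suppose that 𝒯 is TA and has an infinite run. By Lemma 8, this run has finitely many timelines. A timeline that is not busy either becomes invalid or has eventually constant branches. So Lemma 9(i) holds for some n.

If one busy edge lies below another in M, then Lemma 6 shows that their timelines are related by →. An infinite descending sequence of busy edges would therefore give a cycle. So Lemma 9(ii) holds as well. The resulting cyclic walk contradicts (A3). ∎

### 5.4 Deciding membership

**Lemma 10.** Given n, it is decidable whether some model has a cyclic n-walk.

*Proof.* Let Q be the finite set of plain branches with at most n nodes. For any ℓ, we can decide whether some model has an n-walk of length ℓ. To do so, enumerate the branches, exact types and at-most axioms along the walk. Check the moves, and test the resulting assertions about the visited nodes for consistency.

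It remains to compute ℓ such that a walk of length ℓ implies a cyclic walk in some model. We use a crossing argument, as for two-way automata.

Unravel the model from the initial node. The new nodes are the sequences p₀…pⱼ of consecutively adjacent nodes with pᵢ₊₁ ≠ pᵢ₋₁, where a self-loop counts as an adjacency. This gives a tree model with the same local neighbourhoods, and the walk lifts to it.

Assume that no configuration repeats. Then each node is visited at most |Q| times. Shifts follow rigid pairs, and each node has at most one β-neighbour for each β. So, by choosing ℓ large enough, we can force the walk to reach any prescribed distance from its start. Truncate it at that point.

Consider the edges on the tree path from the start of the walk to its end. For each, record its two types, its roles and its set of crossings. A crossing consists of a direction and the two members of Q before and after the shift. The number of possible records is finite and computable. If the prescribed distance is large enough, there are two edges (y,y′) and (z,z′), in this order, that have the same record and at least two edges between them.

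Replace these two edges by (y,z′) and (z,y′), with the same roles. All local neighbourhoods are preserved, so the result is a model.

Let C be the set of configurations of the walk that are located in the component between the two deleted edges. This set is finite and nonempty. The walk ends outside that component, so each member of C has a next move. A move that crossed from z to z′ now leads to y′. Since the crossing sets agree, its result belongs to C. The same holds for a move that crossed from y′ to y, and all other moves are unchanged. Thus every member of C has a successor in C, and there is a cycle. ∎

**Lemma 11.** The relation → is recursively enumerable.

*Proof.* Timelines are eventually constant, so they have finite descriptions. Let u have final type τ, and take j such that τⱼ₋c = τ. First check validity up to j. Then form the ABox ℬⱼ by hanging Hⱼ° from a in 𝒜_τ.

As τ is stable and entails Hⱼ, the ABox ℬⱼ maps into 𝒰_τ. So a has type τ throughout its run. By Lemma 2, the branch of x in round i is Hⱼ₊ᵢ for as long as it is free. Therefore u is valid exactly when ℬⱼ does not entail that (a,x) is rigid. This is decidable.

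To recognise u →_d v for valid u and v, search for a node y and an index j ≥ d as above such that

- Definition 3 holds as far as step j, and σⱼ₋d is the final type of v;
- ℬⱼ entails no new label for y;
- ℬⱼ entails no equality between a and a node on the path from x to y in Hⱼ.

These conditions are decidable. They ensure that y keeps its type and stays in the branch. Conversely, if u →_d v, then the depth of y is eventually constant, and the conditions hold for all large j. ∎

**Theorem 2.** It is decidable whether a splittable TBox is TA. In particular, termination of the chase is decidable for Horn-SHIQ TBoxes.

*Proof.* Decide (A1) by Lemma 4, and reject if it fails. Otherwise run two searches in parallel.

The first search looks for a cycle of →, or for a cyclic n-walk for some n, and rejects if it finds one. By Lemmas 10 and 11, it succeeds whenever 𝒯 is not TA.

The second search generates *reduced prefixes*. These are sequences (α;τ₀,…,τⱼ), valid up to j, with no index i < j at which Hᵢ is inactive and τᵢ₊₁ = τᵢ. They form a finitely branching forest, which we generate level by level. Deleting such idle steps from any valid prefix yields a reduced prefix with the same last branch.

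If the forest is infinite, König's lemma gives a busy timeline, and the chase does not terminate by Lemma 7. So the generation stops whenever 𝒯 is TA.

When it stops, no timeline is busy, and we obtain a bound n on the size of fire(Hⱼ) for all valid prefixes. By Lemmas 7 and 9, the chase then terminates exactly when no model has a cyclic n-walk. Lemma 10 decides this. ∎

### 5.5 Horn-SRIQ and the comparison with RCAₙ

We now associate a splittable TBox 𝒯♯ with every Horn-SRIQ TBox 𝒯. If 𝒯 is Horn-SHIQ, put 𝒯♯ = 𝒯.

Otherwise, for nonempty role words w and w′, write w ≼ w′ if

w₁w′w₂ ⇒ r implies w₁ww₂ ⇒ r

for all roles r and all possibly empty words w₁ and w₂. This preorder is compatible with concatenation and inversion. By regularity, it has finitely many equivalence classes [w], and they are computable. For a role r, we have w ≼ r exactly when w ⇒ r.

Obtain 𝒯♯ by adding a role name P_[w] for each class, together with the axioms

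- R ⊑ P_[R] and P_[R] ⊑ R, for each old role name R;
- P_[w] ⊑ P_[w′], if w ≼ w′;
- (P_[w])⁻ ⊑ P_[w⁻];
- P_[w] ∘ P_[w′] ⊑ P_[ww′].

Give an old role r the value [r], give P_[w] the value [w], and give its inverse the value [w⁻]. Extend values to words by concatenation. In 𝒯♯, a word implies a role exactly when the value of the word is ≼ the value of the role. One direction holds because every axiom respects the preorder. The other follows by composing the new roles.

Three facts follow. Old simple roles remain simple. The TBox 𝒯♯ is splittable, since a suffix of value [w] can be replaced by P_[w]. Finally, no new implications arise between old words and old roles, so 𝒯 and 𝒯♯ have the same chase on old ABoxes, up to the new roles.

**Definition 6.** A Horn-SRIQ TBox 𝒯 is TA if 𝒯♯ is TA in the sense of Definition 5.

**Theorem 3.** For Horn-SRIQ TBoxes, TA is decidable and implies termination of the chase. Every TBox that is RCAₙ for some n is TA, and the converse fails.

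*Proof.* The first sentence follows from Theorems 1 and 2. Example 1 is a Horn-SHIQ TBox that is TA but not RCAₙ for any n.

Suppose now that the set 𝒱 of 𝒯 is finite. We show that every run of 𝒯♯ is finite. Close 𝒱 under the role inclusions of 𝒯♯, and add every witnessed label ∃r.B. Call the result 𝒱♯. It has no new facts over the old signature, contains all facts over ⋆, and is closed under the local rules other than merging. Each copying substitution from Section 4 is an endomorphism of 𝒱, and hence of 𝒱♯.

Name the nodes of a run by Skolem terms, keeping a name of least depth at each merge. The list of merges in Section 3.2 shows that name depth always increases strictly from parent to child. Let s_⋆ be s with its constant replaced by ⋆. We claim that s ↦ s_⋆ maps every stage of the run into 𝒱♯. This is clear for the ABox and for local rules other than merging.

Suppose that a merge replaces s′ by s. If s′ is a root, then both names are sent to ⋆. Otherwise, no neighbour of s′ has a name of the same depth as s′. The substitution s′_⋆ ↦ s_⋆ therefore sends the image of each affected fact to the image of its replacement.

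Suppose that a trigger (s,α) is active in Fₜ. The set I(s) maps into Fₜ, and so its closure maps into Fₜ⁺. If f_α(s_⋆) were restricted, this would make the trigger inactive. Hence the new facts have their images in 𝒱. This proves the claim.

Since 𝒱 and the ABox are finite, only finitely many names can occur. A fired trigger remains satisfied, so induction on depth shows that each name is created at most once. The run is therefore finite, and Theorem 1 applies. ∎

## 6 The Limits of Acyclicity for Horn-SRIQ

We encode counter values as delays between signals. This idea comes from the simulation of counter machines by freezing cellular automata; see [13]. We also block triggers by means of nodes that satisfy every predicate, as in the emergency brakes of [3]. The role chain serves to certify that every delayed signal will eventually arrive, whatever the ABox is.

**Theorem 4.** Termination of the chase is Π⁰₂-complete for Horn-SRIQ TBoxes. Hardness holds without at-most axioms and with a single chain axiom N∘L ⊑ L.

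*Proof.* Termination says that for every ABox there is a final round, so it is in Π⁰₂.

For hardness, we use the result of Kurtz and Simon [11] that it is Π⁰₂-complete to decide whether a counter machine halts from every configuration. Let the machine have k counters. We may assume that each transition δ leads from a state q to a state q′, tests one counter j for being zero or for being positive, and adds a vector e ∈ {−1,0,1}ᵏ. A counter is decremented only if it was tested to be positive.

The TBox has four groups of axioms.

*Delays.* Let C range over the states and the concept names P₁,…,P_k, and put C⁰ = C. For 0 ≤ i ≤ 3, add

Cⁱ ⊑ ∃S.Ĉⁱ,  Ĉⁱ ⊑ ∀S⁻.Cⁱ⁺¹.

*Signals.* Add N ⊑ L and N∘L ⊑ L. For each counter i and each transition δ with vector e, add

R_δ ⊑ N,  Pᵢ ⊑ ∀L.Oᵢ,  Pᵢ⁴ ⊑ ∀N.Pᵢ,  Pᵢ^{3+eᵢ} ⊑ ∀R_δ.Pᵢ.

*Transitions.* Write O for O₁ ⊓ … ⊓ O_k. For each δ, add A_δ ⊑ ∃R_δ.q′ and D_δ ⊑ ∃R_δ.W. In addition:

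- if δ tests that counter j is positive, add q² ⊓ O ⊑ A_δ and q ⊓ Pⱼ ⊑ D_δ;
- if δ tests that counter j is zero, add q² ⊓ Pⱼ² ⊓ O ⊑ A_δ and q¹ ⊑ D_δ.

*Blocking.* Add W ⊑ ∃U.Z, Z ⊑ ∀U.Z and U⁻ ⊑ U. Add U ⊑ R for every other role name R, and Z ⊑ C for every concept name C ≠ ⊥.

The role inclusions are regular. We examine the created nodes.

A node created by a delay axiom remains a leaf. A node created by the first blocking axiom shares all concept names other than ⊥, and all roles in both directions, with its parent. So it also remains a leaf. A node created with W receives all these concept names one round later, and its only children are leaves of these two kinds. It passes no concept name back to its parent.

Call the remaining created nodes *cells*. A cell is created by some axiom A_δ ⊑ ∃R_δ.q′ and has exactly one state. At a cell, Cⁱ appears exactly i rounds after C. If D_δ appears in round t, then ∃R_δ.q′ is satisfied from round t+2 on. Before then, only a cell created by δ can satisfy it. So δ creates a cell precisely when A_δ appears before round t+2, or appears while D_δ never does.

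Say that a cell born in round b *encodes* (q,n₁,…,n_k) if it has state q, has every Oᵢ at birth, and first receives Pᵢ in round b+nᵢ. Consider a transition δ from q at such a cell.

- For a positive test, A_δ appears in round b+2 and D_δ in round b+nⱼ. So δ fires exactly when nⱼ > 0.
- For a zero test, A_δ appears in round b+2+nⱼ and D_δ in round b+1. So δ fires exactly when nⱼ = 0.

The child is born in round b+3 and receives Pᵢ in round b+3+nᵢ+eᵢ.

Next, consider any cell x that creates a cell. At that moment x has every Oᵢ. So for each i, a walk whose word implies L leads to x from a node in Pᵢ. All letters of this word except the last imply N. The last one does too, because it comes from the edge that created x. Thus the walk is an N-walk, and it extends to the new cell. The new cell therefore has every Oᵢ at birth. Each Pᵢ also reaches it eventually, since Pᵢ crosses any N-edge within four rounds.

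It follows that every cell whose parent is a cell encodes a configuration. If the parent encodes a configuration too, then the child encodes its successor.

An infinite chase has an infinite path of created nodes, by König's lemma. All of these nodes are cells. From the second one on, they encode an infinite computation of the machine.

Conversely, suppose that the machine runs forever from (q,n₁,…,n_k). Assert q(a). For each counter i, write nᵢ = 4m − h with m ≥ 1 and 1 ≤ h ≤ 4. Add a fresh N-path of m edges ending in a, and assert Pᵢ and Pᵢʰ at its first node. Then a has Oᵢ in round 0 and first receives Pᵢ in round nᵢ. So a behaves like a cell that encodes the given configuration, and the chase is infinite. ∎

In particular, no recursively enumerable class of Horn-SRIQ TBoxes consists of exactly the terminating ones.

The quantification over all ABoxes is also essential to Theorem 2. Delete L and the Oᵢ from the construction, and use the ABox {q₀(a), P₁(a), …, P_k(a)}. The chase then terminates exactly when the machine halts from state q₀ with all counters zero. So termination on a *given* ABox is undecidable even without chain and at-most axioms.

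## 7 Conclusions and Future Work

Timeline acyclicity is a decidable termination condition for the parallel, Datalog-first restricted chase over Horn-SRIQ, and it strictly extends every RCAₙ. For Horn-SHIQ it characterises termination. With role chains, no decidable characterisation exists.

The complexity of termination for Horn-SHIQ remains open, since the compactness argument in Lemma 8 gives no explicit bound. It would also be useful to find an efficiently checkable part of TA and to evaluate it on existing ontologies.
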